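\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,tikz,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MCC}{\operatorname{MCC}}

\begin{document}

\title{Scaling Laws for Learning Mutation-Acyclicity of Quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks and polynomial-kernel support vector machines detect mutation-acyclicity of quivers with good but imperfect scores, and no semialgebraic rule is exact in rank $n\geq4$.
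We determine how accurate such models can be.
Consider all rank $n$ quivers that contain an oriented cycle and have edge weights at most $N$, with $N$ large.
The best Matthews correlation coefficient of a polynomial of degree $d$ falls short of $1$ by $\Theta(d^{-(2n-5)})$.
For a ReLU network with $s$ neurons, the shortfall is $\exp(-\Theta(s))$.
The lower bounds persist if the model is also given the Smith normal form of the exchange matrix and its residue modulo a fixed integer.
The proofs rest on an explicit description, in every rank, of almost all mutation-acyclic quivers with an oriented cycle, which also yields an asymptotic formula for their number.
\end{abstract}

\maketitle

\section{Introduction}

Machine learning (ML) is now a common first step in the search for a mathematical criterion.
A model is trained on labelled examples, and a high score is read as evidence that a formula exists.
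The score is easier to interpret when one knows the best that the model could have achieved.
This paper finds that limit for a classification problem from the theory of cluster algebras.

A cluster algebra is governed by a \emph{quiver} up to \emph{mutation} \cite{FZ}, and it is best understood when the quiver is \emph{mutation-acyclic}, that is, when it can be mutated to a quiver without oriented cycles.
In rank 3 this property is decided by the sign of a cubic polynomial, apart from triangles with a single arrow \cite{BBH}.
Following earlier experiments on mutation classes \cite{Bao,DHHH}, Armstrong-Williams, Hirst, Jackson and Lee \cite{AHJL} trained neural networks (NNs) and support vector machines (SVMs) to detect it in rank 4.
On the connected quivers with edge weights at most 2, the Matthews correlation coefficient (MCC) of their separating hypersurfaces rose with the degree and levelled off near $0.92$.

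Two negative results are known.
Chelnokov \cite{Che} showed that a rank 4 mutation invariant which is polynomial on each sign pattern is a polynomial in the determinant.
The work closest to ours is \cite{AHJL2}, where the authors of \cite{AHJL} prove that no semialgebraic rule decides mutation-acyclicity in any rank $n\geq 4$.
Their proof exhibits one line of quivers on which the answer alternates.
It therefore leaves room for a rule that fails only on a thin set.
As they point out, it also leaves room for arithmetic tests, since a greatest common divisor gives the answer on their line \cite[Remark 3.5]{AHJL2}.

We ask how many errors a model of a given size must make, and how fast this number can fall as the model grows.
Acyclic quivers need no test, so our dataset consists of all rank $n$ quivers with weights at most $N$ that contain an oriented cycle.
For every $n\geq4$ and all $N$ large in terms of the size of the model, we prove that the best score satisfies
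\[
1-\MCC=
\begin{cases}
\exp(-\Theta(s)) & \text{for ReLU networks with $s$ neurons (Theorem \ref{thm:nn}),}\\
\Theta\big(d^{-(2n-5)}\big) & \text{for polynomials of degree $d$ (Theorem \ref{thm:svm}).}
\end{cases}
\]
So the errors of any fixed model are comparable in number to the whole mutation-acyclic part of the dataset.
They remain so when determinants, greatest common divisors and congruences to a fixed modulus are supplied for free, and they are not confined to any hypersurface.

Both laws come from a theorem about quivers alone (Theorem \ref{thm:count}).
Almost every mutation-acyclic quiver in the dataset becomes acyclic under alternating mutations at two vertices, and this happens because $n-2$ ratios of its weights fall into the same interval of an explicit family.
In rank 4 it follows that the dataset contains about $20.24\,N^5$ mutation-acyclic quivers.

In \S\ref{sec:bg} we collect the background on quivers and on classifiers.
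\S\ref{sec:data} describes and counts the mutation-acyclic quivers in the dataset.
The scaling laws are proved in \S\ref{sec:results}: the common lower bound is in \S\ref{sec:lower}, NNs are treated in \S\ref{sec:nn}, and SVMs in \S\ref{sec:svm}.
\S\ref{sec:conc} discusses what remains open, and an appendix converts error counts into MCC scores.

\section{Background}\label{sec:bg}

Throughout, $n\geq4$ is fixed, $D=\binom n2$, and $N\geq 2$ is an integer.
We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ for $f\ll g\ll f$.
Implied constants, and the positive constants $c,c_0,c_1,c_2$, depend only on $n$ unless stated otherwise.

\subsection{Quiver Mutation-Acyclicity}\mbox{}\\
A \emph{quiver} of rank $n$ is a directed multigraph on $\{1,\dots,n\}$ with no loops or oriented 2-cycles.
We identify it with its skew-symmetric \emph{exchange matrix} $B=(b_{ij})$, and hence with a point of $\Z^D\subset\R^D$.
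We write $i\to j$ when $b_{ij}>0$.
An \emph{edge} is a pair $\{i,j\}$ of distinct vertices, and its \emph{weight} is $|b_{ij}|$.

\begin{definition}
\emph{Mutation} at $k$ negates the entries in row and column $k$, and replaces every other entry $b_{ij}$ by $b_{ij}+\frac12(|b_{ik}|b_{kj}+b_{ik}|b_{kj}|)$.
A quiver is \emph{mutation-acyclic} (MA) if some sequence of mutations turns it into a quiver with no oriented cycle.
Otherwise it is \emph{non-mutation-acyclic} (NMA).
\end{definition}

The \emph{opposite} quiver $-B$ is MA exactly when $B$ is.
We use three known results.
Let $C(x,y,z)=x^2+y^2+z^2-xyz$ be the Markov constant.

\begin{theorem}[\cite{BBH}]\label{thm:BBH}
An oriented triangle with weights $x,y,z\geq1$ is NMA if and only if $x,y,z\geq2$ and $C(x,y,z)\leq4$.
\end{theorem}

\begin{proposition}[{\cite[Corollary 5.3]{BMR}}]\label{prop:BMR}
Every full subquiver of an MA quiver is MA.
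\end{proposition}

A \emph{vortex} is a rank 4 quiver with no zero weight that consists of an oriented triangle and a fourth vertex which is a source or a sink.

\begin{proposition}[{\cite{Seven}; see also \cite[Lemma 2.7]{AHJL2}}]\label{prop:vortex}
Every vortex is NMA.
\end{proposition}

Indeed, Seven shows that the edges of an MA quiver can be signed so that a chordless cycle has an odd number of positive edges exactly when it is oriented.
A vortex has no such signing, because exactly one of its four triangles is oriented and each edge lies in two triangles.

Theorem \ref{thm:BBH} will enter only through the following consequence.

\begin{lemma}\label{lem:triangle}
If an oriented triangle with weights $1\leq x\leq y\leq z$ is MA, then $C(x,y,z)>0$ and $xy<2z$.
\end{lemma}
\begin{proof}
Both claims are clear for $x=1$.
If $x\geq2$, then $C(x,y,z)>4$.
Suppose that $z\leq xy/2$.
Since $C$ decreases in its last argument on $[y,xy/2]$, we get
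$C(x,y,z)\leq C(x,y,y)=x^2-(x-2)y^2\leq x^2(3-x)\leq4$, a contradiction.
\end{proof}

\subsection{Machine Learning}\mbox{}\\
A \emph{classifier} is a subset $X\subseteq\R^D$.
It \emph{accepts} the quivers in $X$, predicting that they are MA.
A \emph{polynomial classifier of degree $d$} is a set $\{f>0\}$, where $f$ is a real polynomial of degree at most $d$.
Every SVM with a polynomial kernel of degree $d$ produces one.
A \emph{ReLU network of size $s$} is a feed-forward network, of any depth and with any real parameters, with at most $s$ hidden neurons and activation $\sigma(z)=\max(z,0)$.
It has one affine output $f$ and defines the classifier $\{f>0\}$.

\begin{definition}
A classifier $X$ has \emph{at most $d$ alternations} if no line contains $d+2$ points that lie, in order, alternately inside and outside $X$.
\end{definition}

Restricting to a line is a classical way to bound the power of a model \cite{MP,Tel}.
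The following facts are standard; for the use of o-minimality in (3), compare \cite{MS}.

\begin{lemma}\label{lem:alt}\mbox{}
\begin{enumerate}
\item A polynomial classifier of degree $d$ has at most $d$ alternations.
\item A ReLU network of size $s$ has at most $2^s$ alternations.
\item For every feed-forward architecture with ReLU, SELU, $\tanh$ and softmax activations, the number of alternations is bounded independently of the parameters. The number of alternations of any semialgebraic set is also bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $d+2$ collinear points lie alternately inside and outside $\{f>0\}$.
For small $\varepsilon>0$, the values of $f-\varepsilon$ at these points strictly alternate in sign.
If $f$ is a polynomial, its degree is therefore at least $d+1$.
If $f$ is continuous and piecewise affine on the line, its slope changes sign at least $d$ times, so it has at least $d+1$ pieces.
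A ReLU network of size $s$ has at most $2^s$ pieces on a line, since each successive neuron cuts each existing piece at most once.
This proves (1) and (2).

In (3), the intersections of the classifiers with lines form a family of subsets of $\R$ that is definable in the real exponential field.
That field is o-minimal \cite{Wilkie}, so the number of connected components in such a family is uniformly bounded \cite[Chapter 3]{vdD}.
\end{proof}

\section{The Dataset}\label{sec:data}

Let $\cQ_N$ be the set of rank $n$ quivers that contain an oriented cycle and have all weights at most $N$.
Let $\cM_N\subset\cQ_N$ be the subset of MA quivers.

\subsection{Books and Cells}

\begin{definition}
A quiver is a \emph{book} if its vertices can be ordered as $p,v_1,\dots,v_{n-2},q$ so that
\[
q\to p,\qquad p\to v_i\to q\ \text{ for all }i,\qquad v_i\to v_j\ \text{ for all }i<j.
\]
The weight $m=b_{qp}$ is its \emph{spine}, and the $v_i$ are its \emph{pages}.
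For a page $v$ we put $x_v=b_{pv}$ and $y_v=b_{vq}$, and call $y_v/x_v$ the \emph{slope} of $v$.
\end{definition}

The oriented triangles of a book are the $n-2\geq2$ triangles through $\{p,q\}$, so a book determines its ordering.
The opposite of a book is a book with the reverse ordering and the reciprocal slopes.

It is well known that alternating mutations at two vertices are governed by Chebyshev polynomials; see for instance \cite{FN}.
Define $u_k=u_k(m)$ by
\[
u_{-1}=-1,\qquad u_0=0,\qquad u_{k+1}=mu_k-u_{k-1}.
\]
Then $u_1=1$, $u_2=m$ and $u_k^2-u_{k-1}u_{k+1}=1$.
Put
\[
\Lambda=\{(1,1)\}\cup\{(m,k)\in\Z^2: m\geq2,\ k\geq1\},
\qquad
I(m,k)=\Big(\frac{u_{k-1}}{u_k},\frac{u_k}{u_{k+1}}\Big)\quad\text{for }(m,k)\in\Lambda.
\]
Thus $I(1,1)=(0,1)$.
For $m\geq2$, the open intervals $I(m,1),I(m,2),\dots$ are consecutive.
They start at $0$ and accumulate at the smaller root $\rho_m\leq1$ of $z^2-mz+1$.

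For $(m,k)\in\Lambda$ we have $u_{k+1}\geq u_k\geq k$ and $u_{k+1}\geq\max\{m,(m-1)^k\}$.
Hence only $O(R)$ elements of $\Lambda$ satisfy $u_{k+1}\leq R$: at most $R$ have $k=1$, at most $R$ have $m=2$, and $O(\sqrt R\log R)$ remain.
Summing over dyadic ranges gives, for $R\geq1$,
\begin{equation}\label{eq:sums}
\sum_{\substack{(m,k)\in\Lambda\\ u_{k+1}\leq R}}\frac1{u_{k+1}}\ll\log 2R,
\qquad\qquad
\sum_{\substack{(m,k)\in\Lambda\\ u_{k+1}>R}}\frac1{u_{k+1}^2}\ll\frac1R .
\end{equation}

Given $(m,k)\in\Lambda$, we use the unimodular change of coordinates
\begin{equation}\label{eq:coords}
\begin{aligned}
\alpha_v&=u_ky_v-u_{k-1}x_v, &\qquad\qquad x_v&=u_{k+1}\alpha_v+u_k\beta_v,\\
\beta_v&=u_kx_v-u_{k+1}y_v, & y_v&=u_k\alpha_v+u_{k-1}\beta_v.
\end{aligned}
\end{equation}
We have $\alpha_v,\beta_v>0$ if and only if $x_v,y_v>0$ and $y_v/x_v\in I(m,k)$.

\begin{lemma}\label{lem:book}
Let $Q$ be a book with spine $m$, and let $(m,k)\in\Lambda$.
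\begin{enumerate}
\item If all slopes lie in $I(m,k)$, then $k$ mutations make $Q$ acyclic.
\item Suppose that a page $v$ has slope in $I(m,k)$ and a page $w$ has slope greater than $u_k/u_{k+1}$.
If $Q$ is MA, then $v\to w$, and the oriented triangle with weights $b_{vw},\beta_v,-\beta_w$ is MA.
\end{enumerate}
\end{lemma}
\begin{proof}
The only arrows leaving $q$ go to $p$.
So mutating a book at $q$ and exchanging the names $p$ and $q$ preserves $b_{qp}=m$ and all arrows between pages, and replaces $(b_{pv},b_{vq})=(x_v,y_v)$ by $(y_v,my_v-x_v)$.

Put $x_v^{(j)}=u_jy_v-u_{j-1}x_v$.
If all slopes exceed $u_{k-1}/u_k$, then $x_v^{(j)}>0$ for $0\leq j\leq k$.
After $j<k$ steps we then have a book with weights $(x_v^{(j)},x_v^{(j+1)})$.
After $k$ steps we have a quiver with
\[
b_{qp}=m,\qquad b_{pv}=x_v^{(k)}=\alpha_v>0,\qquad b_{qv}=-x_v^{(k+1)}=\beta_v .
\]
In case (1) every $\beta_v$ is positive, so all arrows follow the order $q,p,v_1,\dots,v_{n-2}$.

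In case (2), apply this computation to the full subquiver on $\{p,q,v,w\}$, which is MA by Proposition \ref{prop:BMR}.
Since $\beta_w<0<\beta_v$, the result has arrows $p\to w\to q\to p$, $p\to v$ and $q\to v$.
If $w\to v$, it is a vortex, contrary to Proposition \ref{prop:vortex}.
Hence $v\to w$, and $v\to w\to q\to v$ is the required triangle.
\end{proof}

\begin{definition}
Fix an ordering of the vertices and a pair $(m,k)\in\Lambda$.
The books with this ordering, spine $m$ and all slopes in $I(m,k)$ form a \emph{cell of type $(m,k)$}.
The set of their opposites is also called a cell of type $(m,k)$.
\end{definition}

There are $2\cdot n!$ cells of each type.
Distinct cells are disjoint, and they consist of MA quivers by Lemma \ref{lem:book}(1).

The cells explain why rank 3 is special.
With a single page, the intervals $I(m,k)$ would merge, up to their endpoints, into one interval $(0,\rho_m)$.
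With two or more pages, the cubes $I(m,k)^{n-2}$ touch only at their corners, as in Figure \ref{fig:cells}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=4.5]
\foreach \k in {1,...,30}{
  \pgfmathsetmacro{\lo}{(\k-1)/\k}
  \pgfmathsetmacro{\hi}{\k/(\k+1)}
  \filldraw[fill=blue!25,draw=blue!70!black,very thin] (\lo,\lo) rectangle (\hi,\hi);
}
\draw (0,0) rectangle (1,1);
\node at (0.25,0.25) {$k=1$};
\node at (0.583,0.583) {\small $2$};
\node[below] at (0,0) {$0$};
\node[below] at (0.5,0) {$\frac12$};
\node[below] at (0.667,0) {$\frac23$};
\node[below] at (0.75,0) {$\frac34$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{The cells of type $(2,k)$ in rank 4, drawn in the plane of the two slopes.}
\label{fig:cells}
\end{figure}

\subsection{Counting Mutation-Acyclic Quivers}

\begin{theorem}\label{thm:count}
All but $O(N^{D-3/2}\log^2N)$ members of $\cM_N$ lie in cells, and
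\[
|\cM_N|=\kappa_nN^{D-1}+O\big(N^{D-3/2}\log^2N\big),
\qquad
\kappa_n=2\cdot n!\sum_{(m,k)\in\Lambda}\big(2u_k(m)u_{k+1}(m)\big)^{2-n}.
\]
Moreover, a cell of type $(m,k)$ contains at most $(2u_ku_{k+1})^{2-n}N^{D-1}$ members of $\cM_N$.
For $R\geq1$, the cells with $u_{k+1}>R$ together contain $O(N^{D-1}/R)$ members.
\end{theorem}

\begin{proof}
Call a subset of $\cM_N$ \emph{negligible} if it has $O(N^{D-3/2}\log^2N)$ elements.
In Steps 1--3 we discard negligible sets until only cells are left.
Orientations and vertex labels can be chosen in $O(1)$ ways, so we count only weights.

\smallskip
\emph{Step 1: reduction to books.}
Call two distinct edges a \emph{light pair} if their weights are positive with product less than $2N$.
The weights of a light pair can be chosen in $O(N\log N)$ ways.
By Proposition \ref{prop:BMR} and Lemma \ref{lem:triangle}, every oriented triangle of a quiver in $\cM_N$ contains a light pair.
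We discard three sets of quivers.
\begin{itemize}
\item Those with a zero weight. A shortest oriented cycle has no chords, so such a quiver has a second zero weight or an oriented triangle. There are $O(N^{D-2}\log N)$ of them.
\item Those with two light pairs that have no edge in common. There are $O(N^{D-2}\log^2N)$ of them.
\item Those with three edges of which any two form a light pair. Summing over the largest of the three weights bounds their number by $O\big(N^{D-3}\sum_{z\geq1}\min(z,2N/z)^2\big)=O(N^{D-3/2})$.
\end{itemize}

Let $Q$ be a remaining quiver.
It has no zero weight, so it has an oriented triangle.
Its light pairs meet pairwise and do not include the three pairs from a set of three edges.
Hence they all contain one edge $q\to p$, and so does every oriented triangle.
In particular the relation $\to$ is transitive once $p$ or $q$ is deleted.

Choose $v$ with $p\to v\to q$, and let $w$ be any other vertex.
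If $q\to w\to p$, transitivity gives both $v\to w$ and $w\to v$, which is impossible.
If $w\to p$ and $w\to q$, it gives $w\to v$, and $\{p,q,v,w\}$ is a vortex.
If $p\to w$ and $q\to w$, it gives $v\to w$, and again we have a vortex.
Therefore $p\to w\to q$, and $Q$ is a book.
Each of its oriented triangles contains a light pair through the spine, so
\begin{equation}\label{eq:light}
m\cdot\min(x_w,y_w)<2N\qquad\text{for every page }w.
\end{equation}

\smallskip
\emph{Step 2: slopes outside the intervals.}
Discard the books in which a slope or its reciprocal equals $u_k/u_{k+1}$ for some $k$ with $(m,k)\in\Lambda$.
This fraction is in lowest terms, so for given $(m,k)$ there are at most $2\lfloor N/u_{k+1}\rfloor$ choices of $(x_v,y_v)$.
By \eqref{eq:sums} we lose $O(N^{D-2}\log N)$ quivers.

Next consider a remaining book in which no slope and no reciprocal slope lies in any $I(m,k)$.
Then $m\geq2$.
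For a page $v$, write $x\geq y$ for the numbers $x_v,y_v$.
We have $\rho_m\leq y/x\leq1$, and $C(m,x,y)>0$ by Lemma \ref{lem:triangle}.
Hence
\[
-m^2<x^2+y^2-mxy\leq0.
\]
For $m=2$ this forces $x=y$.
For $m\geq3$ and $y<x$, raising $y$ by one lowers the middle expression by $mx-2y-1\geq mx/3$, so each $x$ allows at most $1+3m/x$ values of $y$.
Thus for each $m\leq N$ there are $O(N\log N)$ choices of $(x_v,y_v)$.
There are at least two pages, so these books number $O(N^{D-2}\log^2N)$, and we discard them.

\smallskip
\emph{Step 3: slopes that are not in a common interval.}
Let $Q$ be a remaining book that lies in no cell.
After passing to the opposite if necessary, some page $v$ has slope in some $I(m,k)$.
Choose $k$ minimal.
Then another page $w$ has slope greater than $u_k/u_{k+1}$.
By Lemma \ref{lem:book}(2), the positive integers
\[
a=b_{vw},\qquad \beta=\beta_v,\qquad \gamma=-\beta_w=u_{k+1}y_w-u_kx_w
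\]
are the weights of an MA oriented triangle.
By \eqref{eq:coords},
\[
1\leq\alpha_v\leq N/u_{k+1},\qquad \beta\leq N/u_k,\qquad \gamma\leq u_{k+1}N,\qquad a\leq N.
\]
The tuple $(m,k,\alpha_v,\beta,a,x_w,y_w)$ determines the six weights on $\{p,q,v,w\}$.
It suffices to show that there are $O(N^{9/2}\log^2N)$ such tuples.

Suppose first that $\gamma\geq\max(a,\beta)$, and fix $(m,k)$.
Lemma \ref{lem:triangle} gives $a\beta<2u_{k+1}N$.
This leaves $O(u_{k+1}N\log N)$ pairs $(a,\beta)$, and so $O(N^2\log N)$ triples $(\alpha_v,\beta,a)$.
The number of these triples is also at most $N^3/(u_ku_{k+1})\leq N^3/k^2$.
By \eqref{eq:light} there are $O(N^2/m)$ pairs $(x_w,y_w)$.
Splitting the sum over $k$ at $\sqrt N$, the total is
\[
\ll\sum_{m\leq N}\frac{N^4}{m}\sum_{k\geq1}\min\Big(\log N,\frac N{k^2}\Big)\ll N^{9/2}\log^2N.
\]

Suppose instead that $\gamma<\max(a,\beta)$.
Lemma \ref{lem:triangle} now gives $\gamma\min(a,\beta)<2N$, which leaves $O(N^2\log N)$ triples $(a,\beta,\gamma)$.
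Given $(m,k,\gamma)$, the weight $x_w$ is determined modulo $u_{k+1}$ and determines $y_w$.
As $u_{k+1}\leq N$, there are at most $2N/u_{k+1}$ pairs $(x_w,y_w)$.
Including the choice of $\alpha_v$, the total is $\ll N^4\log N\sum_\Lambda u_{k+1}^{-2}\ll N^4\log N$.
This proves the first assertion.

\smallskip
\emph{Step 4: the size of a cell.}
Let $A$ be the number of pairs of positive integers $(\alpha,\beta)$ with $u_{k+1}\alpha+u_k\beta\leq N$.
In \eqref{eq:coords}, positive integers $\alpha_v,\beta_v$ give $x_v\geq\max(y_v,m)$.
So a cell of type $(m,k)$ contains exactly $A^{n-2}N^{\binom{n-2}2}$ members of $\cM_N$.
The unit squares whose upper right corners are counted by $A$ lie in the triangle $\{\alpha,\beta\geq0,\ u_{k+1}\alpha+u_k\beta\leq N\}$.
They cover the corresponding triangle with $N-2u_{k+1}$ in place of $N$.
Hence
\[
0\leq\frac{N^2}{2u_ku_{k+1}}-A\leq\frac{2N}{u_k}.
\]
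Since $2(n-2)+\binom{n-2}2=D-1$, the size of the cell is at most $(2u_ku_{k+1})^{2-n}N^{D-1}$, and falls short of this by $O(N^{D-2}/u_{k+1})$.
The upper bound and \eqref{eq:sums} give the last assertion.
Finally, apply the first estimate of \eqref{eq:sums} to the types with $u_{k+1}\leq N$ and the second to the other types.
The cells then contain $\kappa_nN^{D-1}+O(N^{D-2}\log N)$ members in all.
\end{proof}

\begin{ex}
In rank 4 we have $\kappa_4=12\sum_\Lambda(u_ku_{k+1})^{-2}\approx20.24$.
The types with $k=1$ contribute $2\pi^2\approx19.74$.
The types $(2,k)$ with $k\geq2$ contribute $4\pi^2-39\approx0.48$, and all other types together contribute about $0.03$.
\end{ex}

\section{Results}\label{sec:results}

We score classifiers on $\cQ_N$, with $\cM_N$ as the positive class.
By Theorem \ref{thm:count}, $|\cM_N|\asymp N^{D-1}$, while $|\cQ_N|\asymp N^D$.
Since the classes are unbalanced, we use the MCC, as \cite{AHJL} does.
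By Lemma \ref{lem:mcc}, a classifier with $E$ errors on $\cQ_N$ satisfies
\begin{equation}\label{eq:mcc-lower}
1-\MCC\gg\min(1,E/N^{D-1}).
\end{equation}
If it accepts no NMA quiver of $\cQ_N$, then also
\begin{equation}\label{eq:mcc-upper}
1-\MCC\ll E/N^{D-1}.
\end{equation}
Let $\MCC_{\mathrm{NN}}(s,N)$ be the largest score of a ReLU network of size $s$, and let $\MCC_{\mathrm{poly}}(d,N)$ be the largest score of a polynomial classifier of degree $d$.
The parameters of the classifiers may depend on $N$.

\subsection{Alternations: Counting Unavoidable Errors}\label{sec:lower}\mbox{}\\
The line in \cite[\S3]{AHJL2} is obtained by mutating across a double arrow until either an acyclic quiver or a vortex appears.
We use the same mechanism to fill a positive proportion of the hyperplane $b_{qp}=2$ with disjoint alternating progressions.

\begin{proposition}\label{prop:lower}
Let $d\geq1$.
\begin{enumerate}
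\item A classifier with at most $d$ alternations makes at least
\[
d\binom H2^{n-2}N^{\binom{n-2}2},\qquad H=\Big\lfloor\frac N{4d+3}\Big\rfloor,
\]
errors on $\cQ_N$. For $N\geq8d+6$ this number is $\gg d^{-(2n-5)}N^{D-1}$.
\item Fix $\ell\geq1$. Group the quivers according to both the residue of $B$ modulo $\ell$ and the integral congruence class $\{GBG^T:G\in GL_n(\Z)\}$.
Suppose that each group is given its own classifier with at most $d$ alternations.
Then the displayed bound holds with $H=\lfloor N/(2\ell(4d+3))\rfloor$.
\end{enumerate}
\end{proposition}

The integral congruence class determines the Smith normal form, and hence the determinant and the greatest common divisor of the entries.
So for large $N$, these arithmetic tests affect only the constant in the lower bound.

\begin{proof}
(1) Since $u_k(2)=k$, a slope $y/x<1$ lies in $I(2,k)$ exactly when $k<x/(x-y)<k+1$.
Fix an ordering of the vertices, and choose the weights between pages arbitrarily in $\{1,\dots,N\}$.
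For each page $v$ choose integers $h_v\in\{1,\dots,H\}$ and $\xi_v$, where
\[
0<\xi_v<h_v\ \text{ for the last page},\qquad h_v<\xi_v<2h_v\ \text{ for the other pages}.
\]
There are $\binom H2^{n-2}N^{\binom{n-2}2}$ choices in all.
For integers $2\leq t\leq4d+1$, let $Q_t$ be the book with spine $2$ and
\[
x_v=\xi_v+th_v,\qquad y_v=x_v-2h_v.
\]
These books lie in $\cQ_N$, in order along a line.
Different choices give disjoint progressions.
Indeed $Q_t$ determines each $h_v$, then $t=\lfloor x_v/h_v\rfloor$ from the last page, and then each $\xi_v$.

The ratio $x_v/(x_v-y_v)$ lies in $(\frac t2,\frac{t+1}2)$ for the last page, and in $(\frac{t+1}2,\frac{t+2}2)$ for the others.
So all slopes of $Q_{2k}$ lie in $I(2,k)$, and $Q_{2k}$ is MA.
In $Q_{2k+1}$ the last slope lies in $I(2,k)$ and the others lie in $I(2,k+1)$.
The other pages point to the last page, so $Q_{2k+1}$ is NMA by Lemma \ref{lem:book}(2).

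If the classifier is correct on both $Q_{2k}$ and $Q_{2k+1}$, its answer changes between them.
This can happen for at most $d$ of the values $k=1,\dots,2d$.
Each progression therefore contains at least $d$ errors.
If $N\geq8d+6$, then $H\geq2$ and $\binom H2\gg N^2/d^2$, which gives the last claim.

(2) Choose $h_v$ in $\{2\ell,4\ell,\dots,2\ell H\}$ instead.
There are still at least $\binom H2$ pairs $(h_v,\xi_v)$ for each page, and the residue of $Q_t$ modulo $\ell$ does not depend on $t$.
View $Q_t$ as a bilinear form $B$ on $\Z^n$ with basis $(e_i)$, and put $\delta=e_p+e_q$.
Then
\[
B(e_p,\delta)=-2,\qquad B(e_q,\delta)=2,\qquad B(\delta,e_v)=2h_v.
\]
The integral change of basis $e_v\mapsto e_v-\frac12h_v\delta$, applied to all pages, adds $h_v$ to $x_v$ and to $y_v$.
It changes $b_{vw}$ by $-h_vh_w+h_wh_v=0$.
So it takes $Q_t$ to $Q_{t+1}$.
Each progression thus lies in one group, and the argument of (1) applies.
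\end{proof}

One might hope that the errors come only from quivers with a double arrow, or from some other algebraic family that could be treated separately.
This is not the case.

\begin{proposition}\label{prop:dense}
Let $X$ have at most $d$ alternations, and let $m\geq2$.
For large $N$, the classifier $X$ misclassifies $\gg N^{D-1}$ books of spine $m$ in $\cQ_N$, where the constant depends on $n,m,d$.
Consequently the quivers misclassified by $X$ are Zariski dense in $\R^D$.
\end{proposition}
\begin{proof}
Fix an ordering, and describe a book of spine $m$ by its other $D-1$ weights.
Choose a rational $\varepsilon>0$ such that $I(m,1),\dots,I(m,d+2)$ all have length greater than $2\varepsilon$.
Let $P(\rho)\in\R^{D-1}$ have $y_v=\rho-\varepsilon$ for the last page, $y_v=\rho$ for the other pages, and all remaining coordinates equal to $1$.
Consider the $2d+2$ collinear rational points $P(u_k/u_{k+1}\mp\varepsilon/2)$ with $1\leq k\leq d+1$.
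For the minus sign, all slopes lie in $I(m,k)$.
For the plus sign, the last slope lies in $I(m,k)$ and the others lie in $I(m,k+1)$.

These conditions are open and invariant under scaling.
Take an integer $L\in[N/4,N/2]$ that clears all denominators.
There is $\eta\in(0,1)$, independent of $N$, such that for each $z\in\Z^{D-1}$ with $\|z\|_\infty\leq\eta L$, the $2d+2$ points $LP(\rho)+z$ are books in $\cQ_N$ satisfying the same conditions.
By Lemma \ref{lem:book} they are alternately MA and NMA, so one of them is misclassified.
Each book arises from at most $2d+2$ vectors $z$, which proves the first claim.

A nonzero polynomial in $D-1$ variables has only $O(N^{D-2})$ zeros in $\{1,\dots,N\}^{D-1}$, with a constant depending on its degree.
So a polynomial that vanishes on all misclassified quivers vanishes on every hyperplane $b_{qp}=m$ with $m\geq2$.
It is therefore zero.
\end{proof}

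\subsection{Neural Networks: An Exponential Law}\label{sec:nn}

\begin{theorem}\label{thm:nn}\mbox{}
\begin{enumerate}
\item For every feed-forward architecture with ReLU, SELU, $\tanh$ and softmax activations, there is $\varepsilon>0$ such that $\MCC\leq1-\varepsilon$ on $\cQ_N$, for all large $N$ and all values of the parameters.
\item For $s\geq1$ and $N\geq2^{s+3}+6$,
\[
2^{-(2n-5)s}\ \ll\ 1-\MCC_{\mathrm{NN}}(s,N)\ \ll\ 2^{-cs}+N^{-1/2}\log^2N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) and the lower bound in (2) follow from Lemma \ref{lem:alt}, Proposition \ref{prop:lower} and \eqref{eq:mcc-lower}.
For the upper bound we give a fast program that recognises the cells, and then simulate it by a network in the standard way (compare \cite{SS}).

The program has a fixed number of integer registers and instructions.
An instruction assigns to a register a fixed affine combination of the registers, or branches on whether a register is positive, or halts.
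In $O(1)$ steps the program checks that the input or its opposite is a book with all slopes less than $1$, and rejects otherwise.
It then treats that book as follows.
\begin{itemize}
\item If $m=1$, it accepts.
\item If $m=2$, it divides each $x_v$ by $x_v-y_v$. It accepts exactly when the quotients are equal and no remainder is zero.
\item If $m\geq3$, it replaces all pairs $(x_v,y_v)$ by $(y_v,my_v-x_v)$ repeatedly, until some $y_v\leq0$. It accepts exactly when all $y_v$ are then negative.
\end{itemize}
The program accepts precisely the members of cells, although it may run forever on other inputs.
Division and multiplication are done in binary, by additions, subtractions, comparisons, doublings, and halvings of previously doubled numbers.
A division with quotient $k$ takes $O(\log 2k)$ steps, and a multiplication by $m$ takes $O(\log m)$ steps.
We have $u_{k+1}=k+1$ for $m=2$, and $u_{k+1}\geq m^{k/2}$ for $m\geq3$.
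So a member of a cell of type $(m,k)$ is accepted within $c_1\log_2(2u_{k+1})$ steps.

Record the state of the program by its registers and by variables $e_i\in\{0,1\}$ marking the current instruction.
A halted state stays unchanged.
After one step, each state variable has the form $\sum_ie_i\phi_i$, where $\phi_i$ is an affine function of the registers $z$ and of their indicators $\mathbf 1_{z>0}$.
Let $R$ bound all values $|\phi_i|$ that occur during the first $T$ steps on the finitely many inputs in $\cQ_N$.
We have
\begin{gather*}
z=\sigma(z)-\sigma(-z),\qquad\qquad \mathbf 1_{z>0}=\sigma(z)-\sigma(z-1)\quad(z\in\Z),\\
e\phi=\sigma\big(\phi+R(2e-1)\big)-Re\quad(e\in\{0,1\},\ |\phi|\leq R).
\end{gather*}
So each step is carried out by $O(1)$ neurons, and a network of size $c_2T$ accepts exactly those members of $\cQ_N$ that the program accepts within $T$ steps.
Only its parameters depend on $N$.

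For bounded $s$ the upper bound is trivial.
Otherwise take $T=\lfloor s/c_2\rfloor$.
On $\cQ_N$, the network accepts no NMA quiver, and it accepts all members of cells with $u_{k+1}\leq2^{T/c_1-1}$.
Theorem \ref{thm:count} and \eqref{eq:mcc-upper} complete the proof.
\end{proof}

\subsection{Support Vector Machines: A Power Law}\label{sec:svm}\mbox{}\\
A cell is an intersection of several inequalities, whereas a polynomial classifier tests only one.
We bridge this gap with Newman's rational approximation of the sign function \cite{Newman}, in the way that Beigel, Reingold and Spielman used it for intersections \cite{BRS}.

\begin{lemma}\label{lem:orthant}
For every integer $J\geq1$ there is a polynomial $F_J(t_1,\dots,t_D)$ of degree $O(J)$ which is negative on $[2^{-J},1]^D$ and positive wherever some $t_i\leq0$.
It can be chosen to have no zero in a given finite set.
\end{lemma}
\begin{proof}
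Let $g(t)=\prod_{j=0}^J(t+2^{-j})^{2D}$.
For $t\leq0$ we have $g(-t)\geq g(t)\geq0$.
For $t\in[2^{-J},1]$, each ratio $|t-2^{-j}|/(t+2^{-j})$ is at most $1$, and one with $2^{-j}\leq t\leq2^{1-j}$ is at most $1/3$.
Hence $g(-t)<g(t)/D$ on this interval.
The polynomial
\[
\sum_{i}g(-t_i)\prod_{l\neq i}g(t_l)-\prod_lg(t_l)
\]
is therefore negative on the compact cube and nonnegative wherever some $t_i\leq0$.
Add a small generic positive constant.
\end{proof}

\begin{theorem}\label{thm:svm}
For $d\geq1$ and $N\geq8d+6$,
\[
d^{-(2n-5)}\ \ll\ 1-\MCC_{\mathrm{poly}}(d,N)\ \ll\ d^{-(2n-5)}+N^{-1/2}\log^2N.
\]
In particular, $1-\MCC_{\mathrm{poly}}(d,N)\asymp d^{-(2n-5)}$ if also $N\geq d^{4n}$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lem:alt}(1), Proposition \ref{prop:lower} and \eqref{eq:mcc-lower}.
For the upper bound, let $K\geq1$ be an integer.
We build a polynomial of degree $O(K)$ as a product of factors, each negative on most of a cell or of a family of cells.
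Smaller cells are treated with lower relative precision, which avoids a logarithmic loss.
Put
\[
J_k=\Big\lceil(2n-4)\log_2\frac{2K}k\Big\rceil\quad(1\leq k\leq K),
\qquad L=\lceil(2n-5)\log_22K\rceil.
\]

\smallskip
\emph{The factors.}
Fix an ordering of the vertices, and regard $m=b_{qp}$, $x_v=b_{pv}$ and $y_v=b_{vq}$ as linear functions on $\R^D$.
Each factor is obtained by substituting into some $F_J$ a list of $D$ polynomials of the form
\begin{equation}\label{eq:list}
\tau,\qquad \frac{b_{v_iv_j}}N\quad(i<j),\qquad \frac{u_{k+1}\alpha_v}N,\ \ \frac{u_k\beta_v}N\quad(v\text{ a page}),
\end{equation}
with $\alpha_v,\beta_v$ as in \eqref{eq:coords}.
There are two kinds.
\begin{enumerate}
\item[(a)] For each $(m_0,k)\in\Lambda$ with $m_0\leq2$ and $k\leq K$, take $\tau=1-(m-m_0)^2$ and $J=J_k$, and evaluate the $u_j$ at $m_0$.
The entries of the list have degree at most $2$.
At an integer point, they are all positive exactly on one cell of type $(m_0,k)$.
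\item[(b)] For each $1\leq k\leq L$, take $\tau=2^{-L}(m-2)$ and $J=L$, and keep the $u_j$ as polynomials in $m$.
The entries have degree at most $2k$.
At an integer point, they are all positive exactly on a union of cells, one of each type $(m,k)$ with $m\geq3$.
\end{enumerate}
Form these factors for every ordering, together with the factors obtained by the substitution $B\mapsto-B$.
Choose them to have no zero in $\cQ_N$, and let $f$ be minus their product.

A factor can be negative at a quiver only if the quiver lies in one of its cells, and different factors have disjoint cells.
So at most one factor is negative at any $Q\in\cQ_N$, and $f(Q)>0$ exactly when one is.
In particular $\{f>0\}$ accepts no NMA quiver of $\cQ_N$.

\smallskip
\emph{The degree.}
Since $K!\geq(K/e)^K$,
\[
\deg f\ll\sum_{k\leq K}J_k+L^3\ll K+\log\frac{(2K)^K}{K!}+\log^32K\ll K.
\]
Write this as $\deg f\leq c_0K$.

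\smallskip
\emph{The errors.}
Consider a cell treated in (a), or a cell treated in (b) with $m\leq2^L$.
On its members in $\cQ_N$, all entries of \eqref{eq:list} lie in $(0,1]$, because $u_{k+1}\alpha_v+u_k\beta_v=x_v\leq N$.
Also $\tau\geq2^{-J}$.
Such a member is therefore accepted unless one of the other $D-1$ entries is less than $2^{-J}$.
Counting in the positive integer coordinates $b_{v_iv_j},\alpha_v,\beta_v$, the number of members missed is at most
\[
D\,2^{-J}(u_ku_{k+1})^{2-n}N^{D-1}.
\]
For each of the $O(K)$ cells in (a), this is at most $DK^{4-2n}N^{D-1}$, since $u_ku_{k+1}\geq k^2$.
For the cells in (b), the sum of these bounds is $O(2^{-L}N^{D-1})$ by \eqref{eq:sums}.

We bound the other cells by their full size, using Theorem \ref{thm:count}.
Those of type $(2,k)$ with $k>K$ contain $\ll N^{D-1}\sum_{k>K}k^{4-2n}\ll K^{5-2n}N^{D-1}$ members.
The rest have $m>2^L$, or else $m\geq3$ and $k>L$.
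In both cases $u_{k+1}>2^L$, so together they contain $O(2^{-L}N^{D-1})$ members.
Since $2^{-L}\leq K^{5-2n}$, adding the MA quivers outside the cells gives
\[
O\big(K^{5-2n}N^{D-1}+N^{D-3/2}\log^2N\big)
\]
errors in all.
If $d\geq c_0$, take $K=\lfloor d/c_0\rfloor$ and apply \eqref{eq:mcc-upper}.
For $d<c_0$ the upper bound is trivial.
\end{proof}

\begin{remark}
The bounds on the \emph{number} of errors also hold when the acyclic quivers with weights at most $N$ are restored to the dataset.
For the lower bounds this is clear.
The program in \S\ref{sec:nn} can accept acyclic inputs in $O(1)$ extra steps.
For polynomials, add one factor for each acyclic sign pattern, with $J=\lceil\log_2N\rceil$, using $\pm b_{ij}/N$ for the nonzero entries and $1-b_{ij}^2$ for the zero entries.
This raises the degree by $O(\log N)$, so the upper bound persists once $d$ exceeds a constant multiple of $\log N$.
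\end{remark}

\section{Conclusion}\label{sec:conc}

For quivers of large weight, reaching a score of $1-\varepsilon$ takes a polynomial of degree $\asymp\varepsilon^{-1/(2n-5)}$, but a ReLU network of size only $\asymp\log(1/\varepsilon)$.
In rank 4, the optimal polynomial error decays like $d^{-3}$.
The exponent comes from the cells with spine 2.
The $k$th such cell holds a proportion $\asymp k^{-(2n-4)}$ of $\cM_N$, and a polynomial of degree $d$ can resolve about $d$ of them.
A network can instead find $k$ by long division.

These results concern what the models can express, and we make no claim that training finds the optimum.
They are also asymptotic, so they do not account for the particular scores obtained at $N=2$ in \cite{AHJL}.
The kernel used there has no offset, and its decision functions are homogeneous polynomials plus a constant.
Our lower bound covers these functions, but our upper bound uses arbitrary polynomials, and we do not know the rate for the smaller class.
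Finally, interpolation on the grid gives a perfect classifier of degree $2DN$, while the lower bound holds up to $d=(N-6)/8$.
We have matched it only for $d\leq N^{1/(4n)}$, and it remains open whether the power law holds throughout the range in between.

\appendix
\section{Machine Learning Metrics}

Suppose that a dataset has $P\geq1$ positive and $Z\geq1$ negative members.
Let a classifier have $T_+$ true positives, $T_-$ true negatives, $F_+$ false positives and $F_-$ false negatives, and put $E=F_++F_-$.
Its score is
\[
\MCC=\frac{T_+T_--F_+F_-}{\sqrt{(T_++F_+)(T_++F_-)(T_-+F_+)(T_-+F_-)}},
\]
which is taken to be $0$ if the denominator vanishes.

\begin{lemma}\label{lem:mcc}
We have $1-\MCC\geq\frac14\min(1,E/P)$.
If $F_+=0$, then $1-\MCC\leq E/\min(P,Z)$.
\end{lemma}
\begin{proof}
For the first claim we may assume that $\MCC>0$.
Then
\[
\MCC\leq\frac{T_+}{\sqrt{(T_++F_+)(T_++F_-)}}\leq\sqrt{\frac{T_+}{T_++E}}\leq\Big(1+\frac EP\Big)^{-1/2}.
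\]
The function $1-(1+z)^{-1/2}$ is concave and increasing, vanishes at $0$, and exceeds $\frac14$ at $1$.
This gives the first claim.
If $F_+=0$, then
\[
\MCC^2=\Big(1-\frac EP\Big)\Big(1-\frac E{Z+E}\Big)
\]
and $\MCC\geq0$.
Both factors are nonnegative and at least $1-E/\min(P,Z)$, which gives the second claim.
\end{proof}

\end{document}
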